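\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Tight Rank Threshold for Zeroth-order Fine-tuning\\ with Low-rank Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradients observed in language model fine-tuning are close to low rank, which motivates the low-rank steps of methods such as LOZO. These steps accumulate into a high-rank update, whereas an adapter on frozen weights keeps a fixed rank. This paper determines how much rank has to accumulate. Consider an $L$-smooth, possibly nonconvex loss on $m\times n$ matrices with initial gap $\Delta$, whose gradient is everywhere within relative Frobenius error $\delta<1$ of rank $r$. Let
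\[
k^\star=r\left(1+\frac{\log(L\Delta/\eps^2)}{\log(1/\delta)}\right).
\]
We give a zeroth-order algorithm that evaluates only adapters of rank $O(k^\star)$, stores $O(k^\star(m+n))$ numbers, and finds an $\eps$-stationary point of the \emph{full} problem with probability at least $7/8$. For $\delta$ bounded away from one and gradient variance $\sigma^2$, it uses $O(r(m+n)L\Delta\eps^{-2}(1+\sigma^2\eps^{-2}))$ function values. Conversely, let $r\ge3$ and let $L\Delta/\eps^2$ exceed an absolute constant. Any algorithm whose queries have rank at most $k$, where $1\le k\le c\min\{k^\star,m,n\}$ and $c>0$ is absolute, needs $e^{\Omega(m+n)}$ queries in the worst case, even with exact derivatives. Yet an $\eps$-stationary point of rank at most $r/(1-\delta^2)$ always exists. The logarithmic factor is thus the price of finding a solution efficiently.
\end{abstract}

\section{Introduction}

Memory is a main obstacle to adapting large language models (LLMs) to new tasks. Low-rank adaptation (LoRA) \citep{lora} saves memory by freezing the pre-trained weights and learning a low-rank correction, called an adapter. Zeroth-order (ZO) methods such as MeZO \citep{mezo} save memory by replacing back-propagation with function evaluations.

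Chen et al.\ \citep{lozo} connect these ideas through the observation that fine-tuning gradients have rapidly decaying singular values. Their algorithm, LOZO, works in one random low-rank subspace for a period and then moves to another. The update made within a period has low rank, while the sum over periods may have full rank. They prove convergence for the full problem, and they attribute LOZO's advantage over MeZO-LoRA to its freedom from a fixed-rank adapter. A similar view underlies first-order (FO) methods such as GaLore \citep{galore} and ReLoRA \citep{relora}.

This leaves a basic question open. \emph{If gradients have low rank, how much rank must the total update have in order to solve the full problem?} Write $\kappa=L\Delta/\eps^2$ for the iteration count of gradient descent. Adding up rank-$r$ steps gives rank $O(r\kappa)$, which is vacuous at high accuracy. We are not aware of a better algorithmic bound under the low-rank gradient hypothesis alone.

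We answer the question, up to absolute constants, for smooth losses of one $m\times n$ matrix whose gradients are everywhere within relative error $\delta$ of rank $r\ge3$. The answer is $k^\star=r(1+\log\kappa/\log(1/\delta))$, capped by the matrix size. Our contributions are the following.
\begin{itemize}
\item We show that low-rank gradients force low-rank solutions. Adapters of rank at most $r/(1-\delta^2)$ come arbitrarily close to the optimal loss with arbitrarily small full gradient (Proposition~\ref{prop:exist}).

\item We develop \underline{\textbf{gra}}ded low-rank \underline{\textbf{ZO}} descent (GRAZO). It reaches an $\eps$-stationary point of the full problem with frozen weights and adapter rank $O(k^\star)$. For $\delta$ bounded away from one, its query bound is that of ZO-SGD with $mn$ replaced by $r(m+n)$ (Theorem~\ref{thm:upper}).

\item We prove that this rank is necessary in the worst case. For $r\ge3$ and large enough $\kappa$, restricting the queries to a small constant fraction of $\min\{k^\star,m,n\}$ in rank makes the query complexity exponential. This holds for randomized algorithms with derivatives of every order (Theorem~\ref{thm:lower}).

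\item We obtain a counterpart for ordinary LoRA. With rank $O(k^\star)$ and geometrically graded weight decay, every critical point in a sublevel set containing the origin is either a strict saddle or $\eps$-stationary for the full problem (Theorem~\ref{thm:lora}).
\end{itemize}

\subsection{Related Work}

\textbf{Zeroth-order optimization.} ZO-SGD finds an $\eps$-stationary point with $O(mn\kappa(1+\sigma^2/\eps^2))$ queries \citep{gl}, and the analysis of LOZO does not improve this dimension factor. The closest work is by Allen et al.\ \citep{allen}, who state the hypothesis used here and recover gradients by matrix sensing, extending ideas for sparse gradients \citep{zoro}. They obtain $O(r(m+n)\kappa)$ queries with exact directional derivatives, provided $\delta$ is at most a small multiple of $\sqrt{r/\min\{m,n\}}$. Their probes are dense, and their iterates can gain rank $r$ at every step. Our algorithm allows every $\delta<1$ and stochastic losses, and its rank grows only logarithmically with $\kappa$. Xia and Yuan \citep{xia} prove ZO lower bounds with no restriction on rank; see Remark~\ref{rem:opt}.

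\textbf{The rank of an adapter.} Landscape guarantees for LoRA have been proved for linearized models \citep{jang} and under restricted strong convexity or restricted isometry conditions \citep{kim,zhang}. Greedy methods for convex losses give rank bounds in terms of a low-rank comparator and a restricted condition number \citep{geco,as}. We assume neither convexity nor a low-rank solution.

\textbf{Techniques.} We use randomized range finding \citep{hmt}, singular value thresholding \citep{svt}, and proximal steps in an active subspace \citep{hsieh}. Charging rank reduction to the shrinkage of many singular values is in the spirit of Frequent Directions \citep{liberty}. Bounding the rank of a solution by a multiplicity in its gradient is familiar in convex optimization \citep{garber}, and escaping through a rank-deficient factor is a standard argument \citep{bach,journee}. Non-uniform weight decay was used in \citep{bao} to identify principal components. Our lower bound uses gated chains and a hidden random direction, as in \citep{carmon}. Its new ingredients are a rank test and a smooth switch that both preserve low-rank gradients.

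\section{Preliminaries}

This section fixes the problem and the resource that we measure. We write $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Constants in $O(\cdot)$ are absolute.

\subsection{Zeroth-Order (ZO) Optimization}

Let $X$ denote the change to a pre-trained weight matrix. Full fine-tuning is the problem
\[
\min_{X\in\R^{m\times n}} f(X):=\E_\xi[F(X;\xi)].
\]
A ZO algorithm draws samples $\xi$ and observes values of $F(\cdot\,;\xi)$. A point $X$ is \emph{$\eps$-stationary} if $\|\nabla f(X)\|\le\eps$, where the gradient is taken in all $mn$ variables.

\begin{assumption}\label{ass:smooth}
Each $\nabla F(\cdot\,;\xi)$ is $L$-Lipschitz. For all $X$, we have $\E\nabla F(X;\xi)=\nabla f(X)$ and $\E\|\nabla F(X;\xi)-\nabla f(X)\|^2\le\sigma^2$. Moreover, $f(0)-f^*\le\Delta$, where $f^*=\inf f$.
\end{assumption}

Throughout, $\kappa:=L\Delta/\eps^2\ge2$.

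\subsection{Query Rank}

An algorithm has \emph{query rank $k$} if it only ever queries the loss at matrices of rank at most $k$. The model can then be evaluated using read-only pre-trained weights and two factors with $k(m+n)$ entries in total. LoRA and MeZO-LoRA with $k$ columns have query rank $k$, whatever optimizer or regularizer they use. For LOZO, the rank can increase in every period.

\section{Low-rank Gradients}

\textbf{The hypothesis.} Let $\tau_r(G):=\min\{\|G-Y\|:\rank Y\le r\}$. We use the following formalization \citep{allen} of the observation in \citep{lozo}.

\begin{assumption}\label{ass:rank}
For an integer $r\ge1$ and some $\delta\in[0,1)$, every $X$ satisfies
\begin{equation}\label{eq:lowrank}
\tau_r(\nabla f(X))\le\delta\|\nabla f(X)\|.
\end{equation}
\end{assumption}

The case $\delta=0$ means rank at most $r$. Values of $\delta$ near one allow most of the energy to lie in the tail. We set
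\[
\theta:=\sqrt{1-\delta^2},\qquad k^\star:=r\left(1+\frac{\log\kappa}{\log(1/\delta)}\right),
\]
with $k^\star=r$ when $\delta=0$.

\textbf{Low-rank solutions always exist.} Minimizing the loss with a small nuclear norm penalty gives the next statement, proved in Appendix~\ref{app:exist}.

\begin{proposition}\label{prop:exist}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:rank}, there are matrices $X_\lambda$ of rank at most $r/\theta^2$ such that $f(X_\lambda)\to f^*$ and $\nabla f(X_\lambda)\to0$ as $\lambda\downarrow0$.
\end{proposition}

The proof takes a global minimizer of a nonconvex function, so it gives no efficient algorithm. Section~\ref{sec:lower} shows that in general none exists at this query rank.

\textbf{Subspace gradient estimator.} As in a period of LOZO, we hold a right factor $V=[v_1,\dots,v_s]$ fixed and probe its subspace. Let $Z_{il}=e_iv_l^T/\|v_l\|$. We estimate $\nabla f(X)V$ by the matrix with entries
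\begin{equation}\label{eq:sge}
\hat H_{il}=\frac{\|v_l\|}{b}\sum_{u=1}^b\frac{F(X+\mu Z_{il};\xi_{ilu})-F(X-\mu Z_{il};\xi_{ilu})}{2\mu},
\end{equation}
using independent samples. This costs $2bms$ evaluations, and every perturbation has rank one. Exchanging rows and columns gives an estimator of $\Omega^T\nabla f(X)$ for a left factor $\Omega$.

\section{Graded Low-rank Zeroth-order Descent}

This section presents GRAZO, explains how it controls rank, and states its guarantees. Without loss of generality, $r\le\min\{m,n\}$ here.

\subsection{Algorithm Development}

\textbf{One adapter for each gradient scale.} A nuclear norm penalty has to be small compared with the leading singular values of the gradient, so that useful directions can enter. It also has to be large compared with the tail, so that old directions can leave. The gradient norm changes during training, and for a nonconvex loss it may rise and fall repeatedly. We therefore keep several adapters, each with its own fixed penalty:
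\begin{equation}\label{eq:phi}
X=\sum_{j=0}^JA_j,\qquad \Phi(A_0,\dots,A_J):=f(X)+\sum_{j=0}^J\lambda_j\|A_j\|_*.
\end{equation}
Each iteration updates the adapter whose penalty matches the current gradient norm.

\textbf{Subspace step.} Suppose the orthonormal columns of $V$ span a space containing the row space $\row(A_j)$. The operation $\mathrm{Step}(j,V)$ computes $\hat H$ by \eqref{eq:sge} at the current $X$ and sets
\begin{equation}\label{eq:step}
B^+=\argmin_B\left\{\langle\hat H,B\rangle+L\|B-A_jV\|^2+\lambda_j\|B\|_*\right\},\qquad A_j\leftarrow B^+V^T.
\end{equation}
Thus $B^+$ is obtained by soft-thresholding the singular values of the thin matrix $A_jV-\hat H/(2L)$ at $\lambda_j/(2L)$. If $V$ is empty, nothing happens. Adapters are always stored in factored form.

\begin{algorithm}[ht]
\caption{Graded low-rank ZO descent (GRAZO)}\label{alg}
$A_0,\dots,A_J\gets0$; draw $\hat t$ uniformly from $\{0,\dots,K-1\}$\;
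\For{$t=0,\dots,K-1$}{
Let $X^t$ denote the current sum $\sum_jA_j$\;
Draw $\Omega\in\R^{m\times p}$ with independent $\mathcal N(0,1/p)$ entries\;
$\hat M\gets$ the ZO estimate of $\Omega^T\nabla f(X^t)$\;
$j\gets$ the largest index in $\{0,\dots,J\}$ with $\gamma_j\le\|\hat M\|$, or $0$ if there is none\;
$V\gets$ an orthonormal basis of $\row(A_j)$; run $\mathrm{Step}(j,V)$\tcp*{Compress}
\If{$\rank A_j\le p$}{
$V\gets$ an orthonormal basis of $\row(A_j)+\row(\hat M)$; run $\mathrm{Step}(j,V)$\tcp*{Expand}
}
}
\Return{$X^{\hat t}$ in factored form}
\end{algorithm}

\textbf{Hyperparameters.} With no attempt to optimize constants, we take
\begin{equation}\label{eq:par}
\begin{gathered}
q=\frac{2}{\max\{\delta,1/\kappa\}},\quad J=\lfloor\log_q(32\sqrt\kappa)\rfloor,\quad \gamma_j=\frac{q^j\eps}{2},\quad \lambda_j=\frac{\theta\gamma_j}{8\sqrt r},\quad p=\left\lceil\frac{2^{11}r}{\theta^2}\right\rceil,\\
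K=\left\lceil\frac{2^{11}\kappa}{\theta^2}\right\rceil,\quad \rho=\frac{\theta\eps}{256},\quad b=1+\left\lfloor\frac{4\sigma^2}{\rho^2}\right\rfloor,\quad \mu=\frac{\rho}{L\sqrt{mn}}.
\end{gathered}
\end{equation}
These choices ensure that
\begin{equation}\label{eq:facts}
\delta q\le2,\qquad \gamma_{J+1}>16\sqrt{L\Delta},\qquad \lambda_j\sqrt{p-r}\ge5\gamma_j.
\end{equation}

\subsection{GRAZO Is a Block Proximal Method}

Up to estimation error, both steps decrease the single function $\Phi$. Suppose the selected adapter still has rank above $p$ after compression. Its penalty then has a subgradient with at least $p$ singular values equal to $\lambda_j$. A gradient satisfying \eqref{eq:lowrank} cannot cancel such a matrix, so compression must have made substantial progress. Otherwise the adapter has room for the leading gradient directions, and the two steps together make progress. No adapter ever needs rank above $2p$.

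\subsection{Convergence Analysis}

The following theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:rank}, Algorithm~\ref{alg} with parameters \eqref{eq:par} returns an $\eps$-stationary point with probability at least $7/8$. All its queries and its output have rank $O(k^\star)$. Apart from the cost of evaluating $F$, it stores $O(k^\star(m+n))$ real numbers. The number of function evaluations is
\begin{equation}\label{eq:queries}
O\left(\frac{r(m+n)}{\theta^4}\cdot\frac{L\Delta}{\eps^2}\left(1+\frac{\sigma^2}{\theta^2\eps^2}\right)\right).
\end{equation}
Condition \eqref{eq:lowrank} is needed only at the iterates $X^t$.
\end{theorem}

\begin{remark}\label{rem:opt}
The exact-value lower bound of \citep{xia}, with Lipschitz constant $\sqrt{L\Delta}$, states the following. For $\kappa\ge C$ and $D\ge C\kappa\log(2+\kappa)$, finding an $\eps$-stationary point in dimension $D$ with probability $2/3$ takes $\Omega(D\kappa)$ function values. A function of only $r$ rows, or only $r$ columns, satisfies \eqref{eq:lowrank} with $\delta=0$. Taking $D=r\max\{m,n\}$ shows that in this range \eqref{eq:queries} is optimal for $\sigma=0$ and $\delta$ bounded away from one, even among algorithms of unrestricted rank.
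\end{remark}

\subsection{LoRA with Graded Weight Decay}

The same penalties can be applied to ordinary LoRA. Split an adapter with $p(J+1)=O(k^\star)$ columns into groups $U_j\in\R^{m\times p}$ and $V_j\in\R^{n\times p}$, and let
\[
\Psi:=f\Big(\sum_{j=0}^JU_jV_j^T\Big)+\sum_{j=0}^J\frac{\lambda_j}{2}\big(\|U_j\|^2+\|V_j\|^2\big).
\]

\begin{theorem}\label{thm:lora}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:rank}, consider a critical point of $\Psi$ with $\Psi\le f(0)+\Delta$. Either $\sum_jU_jV_j^T$ is $\eps$-stationary for $f$, or the point is a strict saddle, in the sense that $\Psi$ decreases quadratically along a line through it.
\end{theorem}

The proof is in Appendix~\ref{app:lora}.

\section{A Matching Lower Bound}\label{sec:lower}

We now show that the rank in Theorem~\ref{thm:upper} cannot be reduced by more than a constant factor.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $r\ge3$, $\delta\in[0,1)$, $\kappa\ge1/c$, and let $k$ be an integer with $1\le k\le c\min\{k^\star,m,n\}$. Consider a randomized algorithm of query rank $k$ that makes at most $T$ queries, receives the exact value and all derivatives of $f$ at each, and outputs a matrix of any rank. There is a $C^\infty$ function satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:rank}, with $\sigma=0$, on which the output is $\eps$-stationary with probability at most
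\[
(T+1)\,e^{-\max\{m,n\}/6}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We describe its two ideas here.

\textbf{A chain of rank tests.} The loss applies a sequence of tests to $X$, and passing all $h$ of them requires rank $\Omega(rh)$. The first failed test contributes a nonzero gradient of rank less than $r$. Each test is steeper than the previous one by a factor of order $1/\delta$, so the earlier tests affect only the tail of the spectrum. The smoothness budget permits $h$ of order $\log\kappa/\log(1/\delta)$. Passing every test reveals a hidden well, which contains all the $\eps$-stationary points.

\textbf{Switching without raising the gradient rank.} Smooth cutoffs create points at which many tests are partly active, and \eqref{eq:lowrank} could fail there. We give each test a phase variable $\phi$ and use the function
\begin{equation}\label{eq:H}
H(y,\phi)=y\cos\phi-\tfrac14\sin2\phi,\qquad \partial_\phi H=-\tfrac12-(y-\sin\phi)\sin\phi.
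\end{equation}
Although $H$ is periodic in $\phi$, its $\phi$-derivative equals $-1/2$ along the whole curve $y=\sin\phi$. We let a test switch only near this curve and store all phases in one row of $X$. Whenever a switch is partly open, that row dominates the gradient, which is then nearly of rank one.

\section{Conclusion and Limitations}

For smooth losses satisfying Assumption~\ref{ass:rank} with $r\ge3$, the query rank needed for efficient optimization is of order $\min\{k^\star,m,n\}$. A large enough multiple of this rank lets a ZO method with frozen weights reach stationarity for the full problem. At a small enough multiple, even exact derivatives leave the worst-case cost exponential. Under this hypothesis, full stationarity therefore does not require the steady accumulation of rank in LOZO.

The hypothesis must hold at the iterates of our algorithm, and observing it along another trajectory is not enough. For example, gradient descent from zero on $\frac12\|X-M\|^2$ sees only multiples of $M$, while high accuracy may require the full rank of $M$. We have not tested the hypothesis or the algorithm on LLMs, and our constants are large. Several layers can be treated as the diagonal blocks of one matrix, with $r$ the sum of their ranks, but we do not claim that the resulting per-layer bounds are tight. The hard instance is nonconvex. The threshold for convex losses, the cases $r\le2$, and the optimal dependence of the query count on $\sigma$ and $\theta$ are not settled here.

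\appendix

\section{More Comments}

We use two standard facts. First, smoothness implies $\|\nabla f(X)\|^2\le2L(f(X)-f^*)$. Second, every $Z\in\partial\|B\|_*$ satisfies $\|Z\|_\op\le1$ and has at least $\rank B$ singular values equal to one \citep{watson}. Note also that \eqref{eq:lowrank} gives $\theta^2\|G\|^2\le r\|G\|_\op^2$ for $G=\nabla f(X)$.

\subsection{Existence of Low-rank Solutions}\label{app:exist}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
The function $f+\lambda\|\cdot\|_*$ is continuous and coercive, so it has a minimizer $X_\lambda$. The gradient $G=\nabla f(X_\lambda)$ lies in $-\lambda\,\partial\|X_\lambda\|_*$. Hence
\[
\lambda^2\rank X_\lambda\le\|G\|^2\le r\lambda^2/\theta^2.
\]
This bounds the rank and shows that $G\to0$. Finally, $f(X_\lambda)\le f(Y)+\lambda\|Y\|_*$ for every $Y$, so $f(X_\lambda)\to f^*$.
\end{proof}

\subsection{The Landscape of Graded LoRA}\label{app:lora}

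\begin{proof}[Proof of Theorem~\ref{thm:lora}]
Let $G$ be the gradient of $f$ at $\sum_jU_jV_j^T$, and suppose $\|G\|>\eps$. The bound on $\Psi$ gives $\|G\|\le2\sqrt{L\Delta}$. Hence $\gamma_j\le\|G\|<q\gamma_j$ for some $j\in\{0,\dots,J\}$. Criticality gives
\[
GV_j=-\lambda_jU_j,\qquad G^TU_j=-\lambda_jV_j.
\]
If $V_j$ had rank $p$, then $G$ would have $p$ singular values equal to $\lambda_j$. By \eqref{eq:facts}, this would give $\tau_r(G)\ge5\gamma_j>\delta\|G\|$, a contradiction. So there is a unit vector $w$ with $V_jw=0$, and then $U_jw=0$.

Let $(u,v)$ be a top singular pair of $G$. Replace $(U_j,V_j)$ by $(U_j-suw^T,V_j+svw^T)$. The product changes by $-s^2uv^T$ and the penalty by $\lambda_js^2$. Thus $\Psi$ changes by at most $-(\|G\|_\op-\lambda_j)s^2+Ls^4/2$. Since $\|G\|_\op\ge\theta\gamma_j/\sqrt r=8\lambda_j$, the claim follows.
\end{proof}

\section{Convergence Analysis}\label{app:upper}

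We first control the estimator and the sketch. We then show that each iteration with a large gradient and a successful sketch makes progress.

\begin{lemma}\label{lem:noise}
Each estimate in Algorithm~\ref{alg} has an error $E$ with $\E\|E\|^2\le\rho^2$, conditionally on the past. For $\hat M$, the expectation includes the draw of $\Omega$.
\end{lemma}

\begin{proof}
Each quotient in \eqref{eq:sge} differs from $\langle\nabla F(X;\xi),Z_{il}\rangle$ by at most $L\mu/2$. With $\Xi=\nabla F(X;\xi)-\nabla f(X)$, it follows that
\[
\E\|E\|^2\le\frac2b\E\|\Xi V\|^2+\frac12mL^2\mu^2\|V\|^2.
\]
For orthonormal $V$, this is at most $2\sigma^2/b+mnL^2\mu^2/2\le\rho^2$. The same bound holds for $\hat M$, since $\E\|\Omega^T\Xi\|^2\le\sigma^2$ and $\E\|\Omega\|^2=m$.
\end{proof}

\begin{lemma}\label{lem:sketch}
Suppose $G=\nabla f(X^t)$ satisfies \eqref{eq:lowrank} and $\|G\|>\eps$. Let the columns of $W$ be its top $r$ left singular vectors. With conditional probability at least $1/2$,
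\begin{equation}\label{eq:good}
\tfrac12\|G\|\le\|\hat M\|\le2\|G\|\qquad\text{and}\qquad\|W^TGV\|\ge\tfrac34\theta\|G\|
\end{equation}
for every $V$ with orthonormal columns whose span contains $\row(\hat M)$.
\end{lemma}

\begin{proof}
Write $\hat M=\Omega^TG+E$. Gaussian fourth moments give
\[
\E\|W^T(\Omega\Omega^T-I)G\|^2=\frac{r\|G\|^2+\|W^TG\|^2}{p}\le\frac{\theta^2\|G\|^2}{1024},\qquad \operatorname{Var}\|\Omega^TG\|^2\le\frac{2\|G\|^4}{p}.
\]
A standard Gaussian $r\times p$ matrix has expected spectral norm at most $\sqrt r+\sqrt p$ (see \citep{hmt}), so $\E\|W^T\Omega\|_\op\le2$. By the Markov and Chebyshev inequalities, the four bounds
\begin{gather*}
\|W^T(\Omega\Omega^T-I)G\|\le\tfrac18\theta\|G\|,\qquad \big|\|\Omega^TG\|^2-\|G\|^2\big|\le\tfrac12\|G\|^2,\\
\|W^T\Omega\|_\op\le8,\qquad \|E\|\le4\rho
\end{gather*}
fail with probabilities at most $1/16$, $1/256$, $1/4$ and $1/16$. These sum to less than $1/2$.

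Suppose all four hold. Since $4\rho\le\theta\|G\|/64$, the first claim follows, and also $\|W^T\Omega\hat M-W^TG\|\le\theta\|G\|/4$. As $\hat M(I-VV^T)=0$, we obtain $\|W^TG(I-VV^T)\|\le\theta\|G\|/4$. The second claim now follows from $\|W^TG\|\ge\theta\|G\|$.
\end{proof}

\begin{lemma}\label{lem:step}
Consider $\mathrm{Step}(j,V)$ at a point with gradient $G$. Put $E=\hat H-GV$, $D=B^+-A_jV$ and $R=\|E\|+2L\|D\|$. Then
\begin{equation}\label{eq:descent}
\Phi^+\le\Phi-\frac{R^2}{8L}+\frac{\|E\|^2}{L}.
\end{equation}
The step changes $\nabla f$ by at most $R$ in norm, and $\|GV+\lambda_jZ\|\le R$ for some $Z\in\partial\|B^+\|_*$.
\end{lemma}

\begin{proof}
We have $A_j=A_jVV^T$, so $X$ moves by $DV^T$. The objective in \eqref{eq:step} is $2L$-strongly convex. Comparing its values at $B^+$ and $A_jV$ gives
\[
\langle\hat H,D\rangle+2L\|D\|^2+\lambda_j\|B^+\|_*\le\lambda_j\|A_j\|_*.
\]
Together with smoothness, this yields
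\[
\Phi^+-\Phi\le-\tfrac32L\|D\|^2-\langle E,D\rangle\le-L\|D\|^2+\frac{\|E\|^2}{2L}.
\]
Now \eqref{eq:descent} follows from $R^2\le2\|E\|^2+8L^2\|D\|^2$. The gradient changes by at most $L\|D\|\le R$. The last claim follows from the optimality condition $GV+E+2LD+\lambda_jZ=0$.
\end{proof}

Let $R_t$ and $R_t'$ be the values of $R$ in the compression and expansion steps of iteration $t$. A skipped or empty step has value zero.

\begin{lemma}\label{lem:progress}
Suppose $G=\nabla f(X^t)$ satisfies \eqref{eq:lowrank} and $\eps<\|G\|\le8\sqrt{L\Delta}$, and suppose \eqref{eq:good} holds. Then $R_t+R_t'\ge\theta\eps/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:facts} and \eqref{eq:good}, $\gamma_0<\|\hat M\|<\gamma_{J+1}$. The selected index therefore satisfies $\gamma_j\le\|\hat M\|<q\gamma_j$, and so
\[
\gamma_j\le2\|G\|,\qquad \delta\|G\|\le2\delta q\gamma_j\le4\gamma_j.
\]

Suppose first that the rank of $A_j$ exceeds $p$ after compression. The matrix $Z$ of that step has at least $p$ unit singular values. The function $\tau_r$ is even and $1$-Lipschitz, and $\tau_r(GV)\le\tau_r(G)$. Hence
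\[
R_t\ge\tau_r(\lambda_jZ)-\tau_r(GV)\ge\lambda_j\sqrt{p-r}-\delta\|G\|\ge\gamma_j\ge\eps/2.
\]

Otherwise expansion takes place, at a point whose gradient $G'$ satisfies $\|G'-G\|\le R_t$. For the matrices $V$ and $Z$ of that step,
\[
R_t'\ge\|W^T(G'V+\lambda_jZ)\|\ge\tfrac34\theta\|G\|-R_t-\lambda_j\sqrt r\ge\tfrac12\theta\|G\|-R_t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\pi_t=\PP(\eps<\|\nabla f(X^t)\|\le8\sqrt{L\Delta})$. Lemmas~\ref{lem:sketch} and~\ref{lem:progress} give $\E[R_t^2+(R_t')^2]\ge\pi_t\theta^2\eps^2/16$. Initially $\Phi=f(0)$, and always $\Phi\ge f(X)\ge f^*$. Summing \eqref{eq:descent} over at most $2K$ steps and using Lemma~\ref{lem:noise}, we get
\[
\frac{\theta^2\eps^2}{128L}\sum_{t<K}\pi_t\le\Delta+\frac{2K\rho^2}{L},\qquad\text{so}\qquad\frac1K\sum_{t<K}\pi_t\le\frac1{16}+\frac1{256}.
\]
The same summation shows that $\E f(X^t)-f^*\le\Delta+2K\rho^2/L\le9\Delta/8$ for each $t$. Hence $\E\|\nabla f(X^t)\|^2\le3L\Delta$, and $\PP(\|\nabla f(X^t)\|>8\sqrt{L\Delta})\le3/64$. The output thus fails with probability at most $29/256<1/8$.

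Compression cannot increase rank. Expansion starts from rank at most $p$ and adds at most $p$ directions. Each adapter therefore has rank at most $2p$, and each query has rank at most $2p(J+1)+1$. The factors, sketches and thin decompositions occupy $O(p(J+1)(m+n))$ numbers. An iteration uses at most $2bp(n+4m)$ evaluations, which gives \eqref{eq:queries}.

It remains to check that $p(J+1)=O(k^\star)$. We have $J+1\le6+\log\kappa/\log q$. If $\delta\le1/2$, then $p=O(r)$ and $\log\kappa/\log q\le1+\log\kappa/\log(1/\delta)$. If $\delta>1/2$, then $J+1=O(\log\kappa)$ and $\log(1/\delta)\le2\theta^2$, so $p=O(r/\log(1/\delta))$. The claim holds in both cases.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

Fix integers $h,d\ge1$, put $N=hd$, and assume $m\ge N+1$ and $n\ge2N$. Let $0<a\le a_0$, where $a_0$ is a sufficiently small absolute constant. Below, $C$ denotes absolute constants that do not depend on the choice of a small $a_0$. Auxiliary notation is local to this appendix.

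\subsection{Rank Tests}

Let $Y$ be the leading $N\times N$ block of $X$, and let $S=(Y+Y^T)/2$. Let $S_i$ be the leading $id\times id$ block of $S$, with $S_0$ empty. Put $w(x)=1/(1+x^2)$ and $s_i=a^{3i}/\sqrt d$. For $i=1,\dots,h$, define
\[
P_i=\frac{\tr\arctan(S_i/s_i)-\tr\arctan(S_{i-1}/s_i)}{d},\qquad Q_i=\frac{\tr w(S_i/s_i)-\tr w(S_{i-1}/s_i)}{d}.
\]
The trace of $w$ is a smooth count of small eigenvalues. Thus $Q_i$ measures how much nullity the $i$-th block adds.

\begin{lemma}\label{lem:test}
The functions $P_i$ and $Q_i$ are $C^\infty$ and have the following properties.
\begin{enumerate}
\item[(a)] They are bounded by $5$ in absolute value. Their gradients have norm at most $4a^{-3i}$ and are $4a^{-6i}$-Lipschitz. Moreover, $\rank\nabla P_i\le2d$ and $\rank\nabla Q_i\le4d$.
\item[(b)] If $Q_i\ge1/4$, then $\|\nabla P_i\|\ge a^{-3i}/6$.
\item[(c)] If $Q_i\le3/4$ for every $i$, then $\rank X\ge N/8$.
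\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Cauchy interlacing, deleting the last row and column of a symmetric matrix changes $\tr\varphi(\cdot)$ by at most $\sup|\varphi|$ plus the total variation of $\varphi$. This is less than $5$ for $\arctan$ and for $w$. Applying it $d$ times bounds $P_i$ and $Q_i$.

Let $\mathrm i=\sqrt{-1}$, and set
\[
R=(S_i/s_i-\mathrm iI)^{-1},\qquad \tilde R=(S_{i-1}/s_i-\mathrm iI)^{-1}\oplus0_{d\times d}.
\]
The matrix $I-R^{-1}\tilde R$ vanishes outside its last $d$ rows, so $\rank(R-\tilde R)\le d$. Hence $R^2-\tilde R^2=R(R-\tilde R)+(R-\tilde R)\tilde R$ has rank at most $2d$. Since $\arctan'(x)=w(x)=\Imag\,(x-\mathrm i)^{-1}$, the gradients in $X$ are, after padding with zeros,
\[
\nabla P_i=\frac{\Imag(R-\tilde R)}{ds_i},\qquad \nabla Q_i=-\frac{\Imag(R^2-\tilde R^2)}{ds_i}.
\]
Both are smooth in $X$. Taking the entrywise imaginary part at most doubles the rank and does not increase the Frobenius norm. As $\|R\|_\op,\|\tilde R\|_\op\le1$, the rank and norm bounds follow. By the resolvent identity, $R$ and $\tilde R$ are $s_i^{-1}$-Lipschitz in $X$, and their squares are $2s_i^{-1}$-Lipschitz. This gives the Lipschitz constant $4/(ds_i^2)=4a^{-6i}$.

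(b) The leading square block of $\nabla P_i$ has trace $Q_i/s_i$ and rank at most $2d$. Hence $\|\nabla P_i\|\ge Q_i/(s_i\sqrt{2d})\ge a^{-3i}/6$.

(c) Put $u_0=0$ and $u_i=\tr w(S_i/s_i)$. The scales $s_i$ decrease, so $\tr w(S_{i-1}/s_i)\le u_{i-1}$ and $u_i\le u_{i-1}+dQ_i$. Therefore $\dim\ker S\le u_h\le3N/4$. Finally, $\rank S\le2\rank X$.
\end{proof}

\subsection{The Hard Functions}

Put $\omega=a^{-3h-3}$. Write $\omega$ times the last row of $X$ as $(\phi_1,\dots,\phi_h,z)$, where $z\in\R^{n-h}$. These variables are disjoint from $Y$.

Fix a $C^\infty$ function $\psi:\R\to[0,1]$ equal to $0$ on $(-\infty,-1/4]$ and to $1$ on $[1/4,\infty)$. Define the switches by
\[
t_1=1,\qquad y_i=4t_i\,\psi(\tfrac12-Q_i)-2,\qquad t_{i+1}=\psi(y_i-\sin\phi_i)\qquad(1\le i\le h).
\]
They satisfy
\begin{equation}\label{eq:logic}
\begin{aligned}
t_i=0\ \text{ or }\ Q_i\ge\tfrac34\quad&\Longrightarrow\quad y_i=-2\ \text{ and }\ t_{i+1}=0,\\
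t_i=1\ \text{ and }\ Q_i\le\tfrac14\quad&\Longrightarrow\quad y_i=2\ \text{ and }\ t_{i+1}=1.
\end{aligned}
\end{equation}
With $H$ from \eqref{eq:H}, set
\[
g=1+\sum_{i=1}^hg_i,\qquad g_i=a^{2i-1}t_iP_i+a^{2i}H(y_i,\phi_i).
\]
For small $a_0$, we have $0\le g\le2$.

Let $v\in\R^{n-h}$ be a unit vector. Let $\zeta$ and $\chi$ be fixed smooth nondecreasing functions of $\|z-v\|$ with values in $[0,1]$. We take $\zeta=0$ up to distance $1/8$ and $\zeta=1$ from distance $1/4$ on. We take $\chi=0$ up to distance $1/4$ and $\chi=1$ from distance $1/2$ on. Fix a smooth $\beta:\R\to\R$ with $\beta(x)=x$ on $[-2,2]$, with $|\beta'|\le1$, and with $\beta$ and $\beta''$ bounded. Define
\begin{align*}
f_v&=\zeta g+a^{2h+1}\Big[\tfrac12\|z\|^2-\big(1-(1-t_{h+1})\chi\big)\,\beta(\langle v,z\rangle)\Big],\\
f_\circ&=g+\tfrac12a^{2h+1}\|z\|^2.
\end{align*}
The function $f_\circ$ does not depend on $v$.

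\begin{lemma}\label{lem:hard}
For a sufficiently small absolute $a_0$, the following statements hold.
\begin{enumerate}
\item[(a)] Each $f_v$ is $L_0$-smooth and has $f_v(0)-\inf f_v\le\Delta_0$, where $L_0$ and $\Delta_0$ do not depend on $v$ and $L_0\Delta_0\le a^{-13h}$.
\item[(b)] Everywhere, $\tau_{2d+1}(\nabla f_v)\le(a/a_0)\|\nabla f_v\|$. If $h=1$, then also $\rank\nabla f_v\le6d+1$.
\item[(c)] If $\|z-v\|>1/8$, then $\|\nabla f_v\|>1$.
\item[(d)] If $\rank X<N/8$ and $\|z-v\|>1/2$, then $f_v=f_\circ$ in a neighborhood of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apart from the nonnegative quadratic term, $f_v$ is bounded by $C$ in absolute value. So we may take $\Delta_0=C$. As functions of $X$, all of $P_i$, $Q_i$, $\sin\phi_i$, $\cos\phi_i$, $\zeta$, $\chi$ and $\beta(\langle v,z\rangle)$ are bounded by $C$. Their gradients are bounded by $C\omega$, and their Hessians by $C\omega^2$ in operator norm. The chain rule gives
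\[
\|\nabla t_{i+1}\|\le C(\|\nabla t_i\|+\omega),\qquad \|\nabla^2t_{i+1}\|_\op\le C(\|\nabla^2t_i\|_\op+\|\nabla t_i\|^2+\omega^2),
\]
and the same bounds hold for $y_i$. By induction we may take $L_0=C^h\omega^2\le C^ha^{-12h}$, which proves (a).

\medskip
(b) and (c). The gradient of $f_v$ is the sum of a part $G_Y$ supported on the block $Y$ and a part supported on the last row. The latter has rank at most one and norm $\omega\|\nabla_{(\phi,z)}f_v\|$. If $h=1$, then $G_Y$ is a linear combination of $\nabla P_1$ and $\nabla Q_1$, so the total rank is at most $6d+1$.

We record two estimates. First,
\[
\|\nabla_Yy_i\|\le4\|\nabla_Yt_i\|+Ca^{-3i},\qquad \|\nabla_Yt_{i+1}\|\le C\|\nabla_Yy_i\|.
\]
For small $a_0$, induction shows that both left sides are $O(a^{-3i})$. Consequently, at every point,
\begin{equation}\label{eq:block}
\nabla_Yg_i=a^{2i-1}t_i\nabla P_i+O(a^{-i}),\qquad \|\nabla_Yg_i\|=O(a^{-i-1}),\qquad \|G_Y\|=O(a^{-h-1}).
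\end{equation}
The last bound includes the term containing $t_{h+1}$, which contributes $O(a^{1-h})$.

Second, $t_j$ and $y_j$ do not depend on $\phi_i$ when $j\le i$. When $j>i$, their $\phi_i$-derivatives are at most $C^{j-i}$ in absolute value. So wherever $\zeta=1$,
\begin{equation}\label{eq:phase}
\partial_{\phi_i}f_v=a^{2i}\partial_\phi H(y_i,\phi_i)+O\Big(\sum_{j=i+1}^{h+1}a^{2j-1}C^{j-i}\Big)=a^{2i}\big(\partial_\phi H(y_i,\phi_i)+O(a)\big).
\end{equation}

If $\|z-v\|\le1/8$, then $\zeta=\chi=0$ and $G_Y=0$, so (b) holds. Every other point falls into one of four cases.

\emph{Case 1: $1/8<\|z-v\|\le1/4$.} Here $\chi=0$, $\nabla\chi=0$ and $\beta'=1$. Thus $\nabla_zf_v=g\nabla_z\zeta+a^{2h+1}(z-v)$. Both terms are nonnegative multiples of $z-v$, so $\|\nabla_zf_v\|\ge a^{2h+1}/8$.

\emph{Case 2: $\|z-v\|>1/4$ and $t_{h+1}=1$.} The switches do not depend on $z$, so $\nabla_zf_v=a^{2h+1}(z-\beta'(\langle v,z\rangle)v)$. The vector in parentheses equals $z-v$ if $\|z\|\le2$, and has norm at least one otherwise. Again $\|\nabla_zf_v\|\ge a^{2h+1}/8$.

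\emph{Case 3: $\|z-v\|>1/4$ and $0<t_{i+1}<1$ for some $i$.} Then $|y_i-\sin\phi_i|<1/4$, and \eqref{eq:H} gives $\partial_\phi H(y_i,\phi_i)\le-1/4$. By \eqref{eq:phase}, $|\partial_{\phi_i}f_v|\ge a^{2i}/8\ge a^{2h+1}/8$.

In these three cases the last row gives $\|\nabla f_v\|\ge\omega a^{2h+1}/8=a^{-h-2}/8>1$. By \eqref{eq:block},
\[
\tau_1(\nabla f_v)\le\|G_Y\|\le Ca\|\nabla f_v\|.
\]

\emph{Case 4: $\|z-v\|>1/4$, every $t_i$ lies in $\{0,1\}$, and $t_{h+1}=0$.} By \eqref{eq:logic}, there is $j\le h$ with $t_1=\dots=t_j=1$ and $t_{j+1}=\dots=t_{h+1}=0$, and this $j$ has $Q_j>1/4$. Each $t_i$ takes an extreme value, so $\nabla t_i=0$. For $i>j$, the function $y_i$ takes its minimum $-2$, so $\nabla y_i=0$. Thus only $g_1,\dots,g_j$ contribute to $G_Y$, and \eqref{eq:block} gives
\[
G_Y=a^{2j-1}\nabla P_j+O(a^{-j}).
\]
By Lemma~\ref{lem:test}, the first term has rank at most $2d$ and norm at least $a^{-j-1}/6$. Hence $\|\nabla f_v\|\ge\|G_Y\|\ge a^{-j-1}/12>1$. Subtracting that term and the last row from $\nabla f_v$ shows that
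\[
\tau_{2d+1}(\nabla f_v)\le Ca^{-j}\le Ca\|\nabla f_v\|.
\]
Taking $a_0\le1/C$ completes the proof of (b) and (c).

\medskip
(d) By Lemma~\ref{lem:test}(c), some $Q_i$ exceeds $3/4$ at $X$, and hence near $X$. By \eqref{eq:logic}, $t_{h+1}=0$ near $X$. Also $\zeta=\chi=1$ near $X$, so the two functions agree there.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By transposition, assume $n\ge m$.

\emph{Reduction to $\delta\le1/2$.} If $\delta>1/2$, put $r'=\lfloor3r/(4\theta^2)\rfloor\ge r$. Suppose $\tau_{r'}(G)\le\|G\|/2$. Then the top $r$ squared singular values of $G$ sum to at least $\frac{r}{r'}\cdot\frac34\|G\|^2\ge\theta^2\|G\|^2$, so $\tau_r(G)\le\delta\|G\|$. It therefore suffices to build an instance for $(r',1/2)$. Since $r'\ge3r/(8\theta^2)$ and $\log(1/\delta)\ge\theta^2/2$, this replacement decreases $k^\star$ by at most an absolute factor.

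\emph{Choice of parameters.} If $r>54k$, take $h=1$, $d=9k$ and $a=a_0$. By Lemma~\ref{lem:hard}(b), every gradient has rank at most $r$. For small $c$, we also have $a^{-13h}\le1/c\le\kappa$.

If $r\le54k$, put $\ell=\log\kappa/\log(1/\delta)$. The inequality $k\le cr(1+\ell)$ forces $\ell\ge1$ when $c\le1/108$, and in particular $\delta>0$. Take
\[
d=\lfloor(r-1)/2\rfloor\ge r/4,\qquad h=\lceil9k/d\rceil\le90k/r\le180c\ell,\qquad a=a_0\delta.
\]
Lemma~\ref{lem:hard}(b) gives Assumption~\ref{ass:rank}. Since $\delta\le1/2$, we have $a\ge\delta^{C_1}$ with $C_1=1+\log_2(1/a_0)$. Thus $a^{-13h}\le\kappa^{2340C_1c}\le\kappa$ for small $c$.

In both cases $9k\le N\le36k$ and $L_0\Delta_0\le\kappa$. For small $c$, the conditions $m\ge N+1$ and $n\ge2N$ hold as well.

\emph{Scaling.} The function
\[
X\longmapsto\frac{\eps^2L_0}{L}\,f_v\!\left(\frac{L}{\eps L_0}X\right)
\]
is $L$-smooth and has initial gap at most $\eps^2L_0\Delta_0/L\le\Delta$. Its gradient is $\eps$ times that of $f_v$ at the rescaled point. The scaling preserves ranks and \eqref{eq:lowrank}, and it does not depend on $v$. It suffices to bound the probability of outputting a point with $\|\nabla f_v\|\le1$.

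\emph{Hiding the well.} Draw $v$ uniformly from the unit sphere of $\R^{n-h}$. For a fixed unit vector $u$ and $0\le s<1$, the spherical cap bound \citep{ball} states that $\PP(\langle u,v\rangle\ge s)\le e^{-(n-h)s^2/2}$. The event $\|z-v\|\le1/2$ implies $z\ne0$ and $\langle z/\|z\|,v\rangle\ge\sqrt3/2$. For fixed $z$, it therefore has probability at most $e^{-3(n-h)/8}\le e^{-n/6}$.

Fix the random choices of the algorithm and run it on $f_\circ$. Its queries and its output are at most $T+1$ points that do not depend on $v$. Except with probability $(T+1)e^{-n/6}$, all of them have $\|z-v\|>1/2$. Every query has rank at most $k<N/8$. On this event, Lemma~\ref{lem:hard}(d) and induction over the queries show that the run on $f_v$ is identical to the run on $f_\circ$. By Lemma~\ref{lem:hard}(c), its output has $\|\nabla f_v\|>1$.

Averaging over the random choices of the algorithm, we find a fixed $v$ for which the success probability is at most $(T+1)e^{-n/6}$.
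\end{proof}

\end{document}
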